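\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}

\title{A Critical Dimension for Landmark Representations of\\ Random Objects in Nonnegatively Curved Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
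\begin{document}
\maketitle

\begin{abstract}
Random objects in a metric space can be encoded by their distances to $k$ landmarks, as in the generative model Fr\'echetFlow. For a support with covering exponent $s$, the error bound for that model contains a term of order $k^{-1/s}$, although in Hilbert space finitely many landmarks determine every such support. We study this term over complete length spaces of nonnegative Alexandrov curvature, with no bound on the ambient dimension and with landmarks placed anywhere. Its behavior changes at $s=1$. For a compact support with $s<1$, two landmarks determine every object of the support with H\"older stability, and one landmark does so if $s<1/2$. For every $s>1$ we construct a Polish space of nonnegative curvature and, for each $k$, a law for which any $k$ landmarks leave a reconstruction error of order $k^{-1/s}$. A generator can then have Wasserstein error of this order despite an exact flow and zero reconstruction residual. Compact geodesic examples have the same property with arbitrarily small flow error. For $s<1$, in Polish geodesic spaces where Fr\'echet means exist, $k$ Fr\'echet means with random weights attain every positive H\"older exponent below $(1-s)/2-s/k$. No number of landmarks can guarantee an exponent above $(1-s)/2$.
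\end{abstract}

\section{Introduction}
\subsection{General framework and overview}
Distributions, shapes and networks are examples of data that come with a metric but without coordinates. One way to make them accessible to vector methods is to record the distances $\phi_L(y)\in\R^k$ from each object $y$ to a list $L$ of $k$ landmarks. \citet{zcm} base their generative model Fr\'echetFlow on this representation. A Euclidean flow produces a law $Q$ on $\R^k$, and a reconstruction map $D$ converts the generated vectors into objects. For a target law $P$ with finite second moment on a Polish space, their Theorem~3.1 gives
\begin{equation}\label{eq:source}
W_2(D_\#Q,P)\le e_Q(D)+\delta+2q_2(P,L).
\end{equation}
Here $e_Q(D)$ is the reconstruction residual, $\delta$ is the flow error and $q_2(P,L)$ is the root mean squared distance to the nearest landmark. If the support can be covered by $O(\epsilon^{-s})$ balls of radius $\epsilon$, well placed landmarks make the last term $O(k^{-1/s})$. This is the rate that enters their Theorem~3.9.

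The landmark term asks for about $\epsilon^{-s}$ landmarks to certify accuracy $\epsilon$, so it matters whether the term reflects an actual loss of information. Branching causes such a loss: on a tree, two points at equal depth on sibling branches have the same representation unless one of these branches contains a landmark. In Hilbert space, by contrast, $\lfloor2s\rfloor+2$ suitable landmarks determine all objects of the support. Spaces of nonnegative curvature are a natural class in which to expect the Hilbertian behavior. Their geodesics do not branch, and they include spheres, Wasserstein spaces over $\R^p$ and quotients of Euclidean spaces by groups of isometries.

We show that the expectation is correct below dimension one and false above it. The contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item For every $s>1$ we construct a Polish, nonnegatively curved length space with a compact subset of covering exponent $s$ on which no finite landmark representation is injective. The order $k^{-1/s}$ in \eqref{eq:source} is attained, wherever the landmarks are placed and even if $D$ takes its values in the true support (Theorem~\ref{thm:lower}).
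\item For $s<1$, in every complete length space of nonnegative curvature, a compact set of covering exponent $s$ has a representation by $k$ landmarks with a H\"older inverse as soon as $k>2s$ (Theorem~\ref{thm:two}). This removes the landmark term for reconstruction maps with values in the support, at the price of a H\"older dependence on the fitting errors.
\item In Polish geodesic spaces of nonnegative curvature where Fr\'echet means exist, means with random weights play the role of random projections. For $s<1$ their H\"older exponent approaches $(1-s)/2$ as $k$ grows (Theorem~\ref{thm:random}). Compact examples show that this limit is optimal and that no positive exponent can be guaranteed at $s=1$ (Theorem~\ref{thm:exponent}).
\end{itemize}
In particular, the worst-case number of landmarks needed for a H\"older inverse is exactly $1$ for $s<1/2$, exactly $2$ for $1/2\le s<1$, and infinite for $s\ge1$.

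\subsection{Related work}
Distances to reference objects are a standard representation in pattern recognition \citep{pekalska}. The least number of landmarks that identify all points of a space is its metric dimension. It has been determined for Euclidean, hyperbolic and spherical spaces \citep{bau} and for real projective spaces \citep{lv}. For quotients of Euclidean space, the closely related max filters separate orbits with a number of generic templates that is linear in the dimension \citep{cahill,dym}. Those arguments count dimensions of semialgebraic sets and require a finite-dimensional ambient space.

The closest results without a bound on the ambient dimension are the projection theorem of \citet{mane} and its H\"older version by \citet{hk}. A compact subset of Hilbert space with box-counting dimension at most $s$ has a linear embedding into $\R^k$ with H\"older inverse whenever $k>2s$. Differences of squared distances are affine in Hilbert space, so this gives the landmark count quoted above. For general nonnegatively curved spaces we know of no earlier improvement of \eqref{eq:source} that is free of the ambient dimension, and of no matching lower bound.

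Several of our tools are borrowed. Multiscale random perturbations followed by a union bound over nets are the method of \citet{hk}. The extremal choice of one point from each of many pairs is modeled on the solution of the plank problem by \citet{bang}. The geometry of tangent cones at Fr\'echet means was developed by \citet{ohta}, \citet{yokota}, \citet{legouic} and \citet{lprs}. Diagonal quotients of products are a classical source of nonnegative curvature \citep{cheeger}. Our examples apply that construction with a simplex as one factor.

\section{Landmark representations under nonnegative curvature}
\subsection{Preliminaries}
\begin{assumption}\label{ass:curv}
The space $(\M,d)$ is a complete length space of nonnegative curvature. That is, for all $p,z_1,\dots,z_n\in\M$ and all probability weights $w_1,\dots,w_n$,
\begin{equation}\label{eq:sturm}
\sum_{i,j}w_iw_j\,d(z_i,z_j)^2\le2\sum_iw_i\,d(p,z_i)^2.
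\end{equation}
\end{assumption}
In a length space, distances are infima of lengths of paths. If the infima are attained, the space is geodesic, and \eqref{eq:sturm} is then equivalent to Alexandrov's triangle comparison \citep{sturm}. Compact length spaces are geodesic.

\begin{assumption}\label{ass:cover}
The set $K\subseteq\M$ is nonempty and compact, has diameter at most one, and satisfies $N(K,\epsilon)\le C_0\epsilon^{-s}$ for $0<\epsilon\le1$, where $s>0$.
\end{assumption}
Here $N(K,\epsilon)$ is the least number of closed $\epsilon$-balls with centers in $K$ that cover $K$. The diameter bound is a normalization.

For $L=(\ell_1,\dots,\ell_k)\in\M^k$ let $\phi_L(y)=(d(y,\ell_1),\dots,d(y,\ell_k))$. Given a law $P$ on $K$, a law $Q$ on $\R^k$ with finite second moment and a measurable map $D:\R^k\to\M$, the quantities in \eqref{eq:source} are
\[
\delta=W_2\bigl(Q,(\phi_L)_\#P\bigr),\quad
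e_Q(D)^2=\E_Q\norm{\phi_L(D(Z))-Z}_\infty^2,\quad
q_2(P,L)^2=\E_P\min_jd(Y,\ell_j)^2.
\]
Wasserstein distances on $\R^k$ refer to the supremum norm.

\subsection{Stable representations}
We call $L$ \emph{$\theta$-stable on $K$}, with constant $C$, if
\begin{equation}\label{eq:stable}
d(x,y)\le C\norm{\phi_L(x)-\phi_L(y)}_\infty^{\theta}\qquad(x,y\in K).
\end{equation}
Suppose that $\M$ is Polish and that \eqref{eq:stable} holds with $0<\theta\le1$. With $a^2=\E_Q\dist(D(Z),K)^2$, we then have
\begin{equation}\label{eq:transfer}
W_2(D_\#Q,P)\le a+C\{a+e_Q(D)+\delta\}^{\theta}.
\end{equation}
Indeed, $\phi_L$ is $1$-Lipschitz, so for $x\in\M$ and $y\in K$,
\[
d(x,y)\le\dist(x,K)+C\{\dist(x,K)+\norm{\phi_L(x)-\phi_L(y)}_\infty\}^\theta.
\]
As in the proof of \eqref{eq:source}, couple $Z\sim Q$ and $Y\sim P$ so that $\E\norm{Z-\phi_L(Y)}_\infty^2=\delta^2$. Taking $x=D(Z)$ and $y=Y$, the inequalities of Minkowski and Jensen give \eqref{eq:transfer}. Conversely, \eqref{eq:transfer} for point masses and constant maps $D$ implies \eqref{eq:stable}. Stability is therefore equivalent to a H\"older transfer bound without a landmark term.

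\subsection{Random Fr\'echet means as landmarks}\label{sec:random}
For $j\ge1$, fix a set $S_j\subseteq K$ with $|S_j|\le C_02^{sj}$ such that every point of $K$ is within $2^{-j}$ of $S_j$. Let the variables $U_{j,z}$ be independent and uniform on $(0,1)$. A \emph{random Fr\'echet mean} of $K$ is any minimizer over $p\in\M$ of
\begin{equation}\label{eq:randommean}
\sum_{j\ge1}\sum_{z\in S_j}\frac{U_{j,z}}{j^2|S_j|}\,d(p,z)^2.
\end{equation}
Uniqueness is not required. In this way the operation that Fr\'echetFlow uses for reconstruction also supplies landmarks.

\section{Theoretical properties}
Proofs are in Section~\ref{app:proofs} of the Supplement.

\subsection{Above the critical dimension}
\begin{theorem}\label{thm:lower}
Let $s>1$. There are constants $c,C_0>0$ depending only on $s$, a Polish space $\M$ and a set $K$ satisfying Assumptions~\ref{ass:curv} and~\ref{ass:cover}, and laws $P_1,P_2,\dots$ on $K$ with the following properties, for every $k\ge1$ and every $L\in\M^k$.
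\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item The map $\phi_L$ is not injective on $K$, and every measurable $D:\R^k\to\M$ satisfies
\[
\bigl\{\E_{P_k}d(D(\phi_L(Y)),Y)^2\bigr\}^{1/2}\ge ck^{-1/s}.
\]
\item For the target $P_k$, there are a law $Q$ and a measurable $D:\R^k\to\supp P_k$ such that
\[
\delta=0,\qquad e_Q(D)=0,\qquad W_2(D_\#Q,P_k)\ge ck^{-1/s}.
\]
\end{enumerate}
Moreover, given any positive numbers $\delta_1,\delta_2,\dots$, there are a compact geodesic space $\M$, a set $K$ and laws $P_k$, satisfying the same assumptions with the same constants, for which (b) holds with $\delta\le\delta_k$ in place of $\delta=0$.
\end{theorem}

The law $P_k$ is fixed before the landmarks are chosen, and the landmarks need not lie in its support. A net of $K$ gives $q_2(P_k,L)\le Ck^{-1/s}$, so part (b) shows that \eqref{eq:source} has the correct order. Part (a) concerns the population version of the loss for reconstructing observed objects in Fr\'echetFlow. It bounds this loss from below over all reconstruction maps.

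The examples force each landmark to share a fixed budget among the regions in which it distinguishes certain pairs of objects. Spending an amount $r$ covers a region of radius only slightly larger than $r$. Such regions cannot exhaust a set of dimension greater than one.

\subsection{Below the critical dimension}
\begin{theorem}\label{thm:two}
Let Assumptions~\ref{ass:curv} and~\ref{ass:cover} hold with $s<1$. For every integer $k>2s$ and every
\[
0<\theta<\frac{1-s}{4}\Bigl(1-\frac{2s}{k}\Bigr),
\]
some $L\in\M^k$ is $\theta$-stable on $K$, with a constant depending only on $C_0,s,k,\theta$.
\end{theorem}

The condition $k>2s$ is the one in the linear projection theorem. The space need not be locally compact or separable, and the constant does not depend on it. The landmarks may lie outside $K$.

\subsection{The optimal stability exponent}
\begin{theorem}\label{thm:random}
Let Assumptions~\ref{ass:curv} and~\ref{ass:cover} hold with $s<1$. Suppose also that $\M$ is Polish and geodesic and that every law on $K$ has a Fr\'echet mean. Let $L$ consist of $k$ random Fr\'echet means with independent weights, and let
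\[
0<\theta<\frac{1-s}{2}-\frac{s}{k}.
\]
Then $L$ is almost surely $\theta$-stable on $K$, for every choice of the minimizers. For $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ the constant can be chosen to depend only on $C_0,s,k,\theta,\varepsilon$.
\end{theorem}

The conditions on $\M$ hold for all compact spaces satisfying Assumption~\ref{ass:curv}. They also hold for the $2$-Wasserstein space over $\R^p$ \citep{ags,lgl}, where the constant is therefore independent of $p$. The main step of the proof shows that the minimal value of the Fr\'echet functional is strongly concave when weight is moved from one object to another. The limiting exponent cannot be improved by any choice of landmarks.

\begin{theorem}\label{thm:exponent}
Let $0<s\le1$ and $\theta>(1-s)/2$. There are a compact geodesic space $\M$ and a set $K$, satisfying Assumptions~\ref{ass:curv} and~\ref{ass:cover} for some $C_0$, such that no finite list of landmarks is $\theta$-stable on $K$.
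\end{theorem}

Let $k^*(s)$ be the least $k$ such that, whenever Assumptions~\ref{ass:curv} and~\ref{ass:cover} hold with exponent $s$, some $L\in\M^k$ is $\theta$-stable on $K$ for some $\theta>0$.
\begin{corollary}\label{cor:count}
We have $k^*(s)=1$ for $0<s<1/2$, $k^*(s)=2$ for $1/2\le s<1$, and $k^*(s)=\infty$ for $s\ge1$.
\end{corollary}

\section{Discussion}
For $s>1$, an improvement of the rate $k^{-1/s}$ in \eqref{eq:source} must use more than the covering exponent, nonnegative curvature and freedom in placing landmarks. The lower bound limits what the flow error and the residual can certify, and how well objects can be recovered from their representations. It does not say that every generator is inaccurate.

Our examples are infinite-dimensional and were built for this purpose. They do not show that any particular space used in applications behaves in the same way. The positive results use nets of the support and are population statements. Two questions about exact injectivity remain open. At $s=1$ we rule out a guarantee of H\"older stability, but we do not decide whether finitely many landmarks can always be injective. For $s>1$ our example with exactly equal representations is a noncompact length space, and the compact examples give only arbitrarily small discrepancies.

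\clearpage
\begin{center}\large\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

\section{Examples and geometric tools}
Products of metric spaces carry the $\ell^2$ metric throughout.

\subsection{Quotients with a simplex factor}\label{app:simplex}
Let a countable group $\Gamma$ act by isometries on a Polish space $X$ satisfying Assumption~\ref{ass:curv}. The group also permutes the coordinates of the closed convex set
\[
\Delta=\Bigl\{w\in\ell^2(\Gamma):w_\gamma\ge0,\ \sum_\gamma w_\gamma\le1\Bigr\},
\]
with $\gamma$ sending the basis vector $e_{\gamma'}$ to $e_{\gamma\gamma'}$. For $0<\sigma\le1$, equip $X\times\Delta$ with the pseudometric
\[
d([p,w],[p',w'])^2=\inf_{\gamma\in\Gamma}\bigl\{d_X(p,\gamma p')^2+\sigma^2\norm{w-\gamma w'}_2^2\bigr\}.
\]
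Let $\B$ be the metric space obtained by identifying points at distance zero.

The space $\B$ is separable. It is a length space because paths project to paths that are no longer. It is complete because a sequence with summable successive distances lifts to a sequence with the same property. Inequality \eqref{eq:sturm} holds in Hilbert space and is preserved by products. It also passes to quotients by isometries: lift $p$, then lift each $z_i$ at nearly minimal distance from the lift of $p$, and use that distances between lifts dominate quotient distances. Thus $\B$ satisfies Assumption~\ref{ass:curv}, as does every circle. If $X$ is compact and $\Gamma$ is finite, then $\B$ is compact.

Write $\iota(x)=[x,e_{\rm id}]$ for $x\in X$, and fix a landmark $\ell=[p,w]\in\B$. Put
\[
M(x)=\inf_\gamma d_X(p,\gamma x)^2,\qquad \Lambda_\gamma(x)=d_X(p,\gamma x)^2-M(x)\ge0.
\]
Since $\norm{w-e_\gamma}_2^2=1+\norm w_2^2-2w_\gamma$,
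\begin{equation}\label{eq:formula}
d(\ell,\iota(x))^2=M(x)+\sigma^2(1+\norm w_2^2)-g(x),\qquad
g(x)=\sup_\gamma\{2\sigma^2w_\gamma-\Lambda_\gamma(x)\}.
\end{equation}
Here $g\ge0$, because $w_\gamma\ge0$ and $\inf_\gamma\Lambda_\gamma(x)=0$. The function $M$ is constant on orbits. The landmark can therefore distinguish two points of one orbit only through $g$.

As an illustration, let $\mathbb Q^2$ act on $\R^2$ by translations and take $\sigma=1$. Then $d(\iota(x),\iota(x'))=\min\{\norm{x-x'}_2,\sqrt2\}$. By \eqref{eq:formula}, the distance to any landmark is constant on this copy of the plane outside a union of discs of total area at most $2\pi$. To get down from dimension two to dimensions near one, we use reflections, for which $\Lambda_\gamma$ can grow almost linearly.

\subsection{The basic block}\label{app:block}
Fix $\alpha\in(0,1]$, $\beta\in(0,1)$, an integer $m\ge1$ and a depth $J$. The depth is a positive integer, and $J=\infty$ is allowed when $\alpha=1$. Set
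\[
s_0=\alpha(1+\beta),\quad q=2^{-1/s_0},\quad c_j=q^{\beta j},\quad \rho_j=q^{(1-\beta)j},\quad
\eta=2^{-J/\alpha},\quad \sigma=\eta^{(1-\alpha)/2},
\]
with $\eta=0$ if $J=\infty$ and $\sigma=1$ if $\alpha=1$. Let $\omega=(u,\zeta_1,\zeta_2,\dots)$ be uniform on $\Omega=(\Z/2m\Z)\times\{-1,1\}^J$. Its \emph{twin} $\omega'$ is obtained by replacing $u$ with $u+m$. Its \emph{type} at level $j\ge1$ is
\[
a_j(\omega)=(u\bmod m,\ \zeta_1,\dots,\zeta_{\lfloor\beta j\rfloor}).
\]
This is uniform on a set $A_j$ of size $m2^{\lfloor\beta j\rfloor}$. Twins have the same types, and $a_j$ involves only signs preceding $\zeta_j$.

At level zero, let $X_0=\R/4m\Z$, let $\Gamma_0$ consist of the rotations by even integers, and put $x_0(\omega)=2u$.

At a level $1\le j\le J$, let $\T=\R/4\Z$ and let $I_j$ be the set of all functions $b:A_j\to\{0,1\}$. Define $X_j=\T^{I_j}$, with metric and marked points
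\[
d_{X_j}(p,p')^2=\frac{c_j^2}{|I_j|}\sum_{b\in I_j}d_\T(p_b,p_b')^2,\qquad
x_j(\omega)_b=b(a_j(\omega))+\zeta_j\rho_j.
\]
The group $\Gamma_j$ acts in each coordinate separately by the four isometries $t\mapsto\pm t$ and $t\mapsto2\pm t$. These include the reflections in $0$ and in $1$, and they preserve each of the sets $\{0,2\}$ and $\{1,3\}$.

Let $X=\prod_jX_j$, which is compact and geodesic. Let $\Gamma$ be the countable group of finitely supported elements of $\prod_j\Gamma_j$. The \emph{block} is the space $\B$ of Section~\ref{app:simplex} for these data. Write $x(\omega)=(x_j(\omega))_j$ and $y(\omega)=\iota(x(\omega))$.

\begin{lemma}\label{lem:block}
There are constants $c,C,j_0>0$, depending only on $\alpha$ and $\beta$, such that the following hold when $J\ge j_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item The diameter of $\B$ is at most $C$. If $\omega,\tilde\omega$ share $u$ and their first $n\ge0$ signs, then $d(y(\omega),y(\tilde\omega))\le Cq^n$.
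\item If $\omega,\tilde\omega$ have different values of $u$, then $d(y(\omega),y(\tilde\omega))\ge\sigma$.
\item For every $\ell\in\B$, with probability at least $1-C/m$,
\[
|d(\ell,y(\omega))^2-d(\ell,y(\omega'))^2|\le\eta\qquad\text{and}\qquad d(\ell,y(\omega))\ge c.
\]
\end{enumerate}
\end{lemma}
The proof is in Section~\ref{app:blockproof}.

\subsection{Assembling the blocks}\label{app:assembly}
Let $s>\alpha$ and choose $\beta$ so that $s_0<s$. For $i\ge1$, let $\B_i$ be the block with $m=2^i$ and some depth $J_i\ge j_0$. Denote its parameters by $\eta_i,\sigma_i$ and its marked points by $y_i(\omega)$. Multiply its metric by $\lambda_i=\lambda_02^{-i/s}$, and let $\M$ be the product of the rescaled blocks. We choose the constant $\lambda_0$ so that $\M$ has diameter at most one. All constants in this subsection depend only on $s,\alpha,\beta$. The space $\M$ is Polish and satisfies Assumption~\ref{ass:curv}. If every $J_i$ is finite, it is compact and hence geodesic.

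Fix a point $o\in\M$ whose coordinates are all marked points. Let $Y_i(\omega)$ be $o$ with its $i$th coordinate replaced by $y_i(\omega)$. Let $K_i$ be the range of $Y_i$ and put $K=\bigcup_iK_i$. The sets $K_i$ are compact, contain $o$ and have diameter at most $C\lambda_i$, so $K$ is compact. One ball of radius $\epsilon$ covers all $K_i$ with $C\lambda_i\le\epsilon$. Applying Lemma~\ref{lem:block}(i) to the others gives
\[
N(K,\epsilon)\le1+C'\sum_{i:\,C\lambda_i>\epsilon}2^i(\lambda_i/\epsilon)^{s_0}\le C_0\epsilon^{-s}\qquad(0<\epsilon\le1).
\]
The last step sums an increasing geometric series, using $s_0<s$. Thus Assumption~\ref{ass:cover} holds.

Split $K_i$ into the compact sets $K_i^+$ and $K_i^-$ according to whether $0\le u<2^i$ or $2^i\le u<2^{i+1}$. Twins lie in different parts. By Lemma~\ref{lem:block}(ii), the parts are at distance at least $\lambda_i\sigma_i$.

For a landmark in $\M$, the coordinates other than the $i$th contribute equally to its squared distances from $Y_i(\omega)$ and $Y_i(\omega')$. On the event in Lemma~\ref{lem:block}(iii), the squared distances therefore differ by at most $\lambda_i^2\eta_i$, while the sum of the distances is at least $c\lambda_i$. A union bound gives a constant $C_1\ge2$ such that
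\begin{equation}\label{eq:twins}
\Pr\bigl\{\norm{\phi_L(Y_i(\omega))-\phi_L(Y_i(\omega'))}_\infty\le C_1\lambda_i\eta_i\bigr\}\ge\tfrac12
\quad\text{for all }L\in\M^k,\text{ if }2^i\ge C_1k.
\end{equation}

\subsection{Tangent cones at Fr\'echet means}\label{app:cones}
Let $\M$ be geodesic and satisfy Assumption~\ref{ass:curv}, and fix $\ell\in\M$. For a point $p$ and a chosen geodesic from $\ell$ to $p$, write $\bar p$ for the corresponding vector in the tangent cone at $\ell$. Thus $|\bar p|=d(\ell,p)$, and the point $p_t$ at fraction $t$ of the geodesic has vector $t\bar p$. Nonnegative multiples of such vectors are dense in the cone. With $\ip vw=|v||w|\cos\angle(v,w)$, the cone metric is given by $|v-w|^2=|v|^2+|w|^2-2\ip vw$. Expanding both sides shows that
\begin{equation}\label{eq:algebra}
|tv-w|^2=t|v-w|^2+(1-t)|w|^2-t(1-t)|v|^2.
\end{equation}
We use the hinge and triangle comparisons \citep{akp}:
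\begin{align}
d(p,x)&\le|\bar p-\bar x|,\label{eq:hinge}\\
d(p_t,x)^2&\ge t\,d(p,x)^2+(1-t)|\bar x|^2-t(1-t)|\bar p|^2.\label{eq:concave}
\end{align}
We also use the inequality $\sum_{i,j}a_ia_j\ip{\bar z_i}{\bar z_j}\ge0$ for $a_i\ge0$ \citep[Proposition~3.2]{ls}. It extends to summable coefficients and bounded sequences of points by taking limits.

Suppose now that $\ell$ minimizes $F=\sum_jw_jd(\cdot,z_j)^2$, where $(z_j)$ is bounded, $w_j>0$ and $W=\sum_jw_j<\infty$. Then
\begin{equation}\label{eq:first}
\sum_jw_j\ip{\bar p}{\bar z_j}=0\qquad\text{for every }\bar p.
\end{equation}
This is known \citep{legouic}, and we recall the argument. By \eqref{eq:hinge},
\[
F(p_t)\le F(\ell)-2t\sum_jw_j\ip{\bar p}{\bar z_j}+Wt^2|\bar p|^2,
\]
so the sum in \eqref{eq:first} is nonpositive. In particular $\sum_{i,j}w_iw_j\ip{\bar z_i}{\bar z_j}\le0$. The Lang--Schroeder inequality, with an additional coefficient $t$ on $\bar p$, now gives $2t\sum_jw_j\ip{\bar p}{\bar z_j}+t^2|\bar p|^2\ge0$. Letting $t\downarrow0$ proves \eqref{eq:first}.

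Equation \eqref{eq:first} yields the variance equality \citep[compare][Theorem~8]{lprs}
\begin{equation}\label{eq:variance}
\{F(p)-F(\ell)\}+\sum_jw_j\bigl\{|\bar p-\bar z_j|^2-d(p,z_j)^2\bigr\}=W\,d(\ell,p)^2.
\end{equation}
Every term on the left is nonnegative, so each is bounded by the right side.

Finally, if $\M$ is Polish, the vectors $\bar z_j$ lie in a subcone that is a Hilbert space for the cone metric \citep[Theorem~7(3)]{lprs}. This fact is needed only for Lemma~\ref{lem:concavity}.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:lower}}
Use Section~\ref{app:assembly} with $\alpha=1$, so that $\sigma_i=1$. Given $k$, let $i=i(k)$ be the least integer with $2^i\ge C_1k$. Then $\lambda_i\ge\lambda_0(2C_1k)^{-1/s}$. Put $Y=Y_i(\omega)$ and $Y'=Y_i(\omega')$, and let $P_k$ be their common law. Its support is $K_i$, and $P_k(K_i^+)=1/2$.

For the first assertions take all $J_i=\infty$, so that $\eta_i=0$. For the compact version take $J_i$ finite and so large that $C_1\lambda_i\eta_i\le\delta_k$ for the finitely many $k$ with $i(k)=i$. Fix $L\in\M^k$ and let $\mathcal E$ be the event in \eqref{eq:twins}. It is invariant under exchanging twins.

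For (a), on $\mathcal E$ we have $\phi_L(Y)=\phi_L(Y')$ and $d(Y,Y')\ge\lambda_i$. Hence $\phi_L$ is not injective, and on $\mathcal E$,
\[
d(D(\phi_L(Y)),Y)^2+d(D(\phi_L(Y')),Y')^2\ge\lambda_i^2/2.
\]
Taking expectations gives $\E\,d(D(\phi_L(Y)),Y)^2\ge\lambda_i^2/8$.

For (b) and its compact version, let $\widetilde Y=Y'$ on $\mathcal E\cap\{Y\in K_i^-\}$ and $\widetilde Y=Y$ elsewhere. By symmetry, $\Pr(\widetilde Y\in K_i^+)\ge3/4$. The law $Q$ of $\phi_L(\widetilde Y)$ has $\delta\le C_1\lambda_i\eta_i$.

A continuous map from a compact metric space into $\R^k$ has a Borel right inverse on its image. Define $D$ on $\phi_L(K_i^+)$ by such an inverse with values in $K_i^+$. On $\phi_L(K_i^-)\setminus\phi_L(K_i^+)$ use one with values in $K_i^-$, and elsewhere set $D=o$. Then $e_Q(D)=0$ and $D_\#Q(K_i^+)\ge3/4$. Every coupling of $D_\#Q$ with $P_k$ moves mass at least $1/4$ from $K_i^+$ to $K_i^-$. Therefore $W_2(D_\#Q,P_k)\ge\lambda_i/2$.\qed

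\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
Write $f_{x,y}(p)=d(p,y)^2-d(p,x)^2$, and recall the nets $S_j$ from Section~\ref{sec:random}. For a possibly empty list $L$, let
\[
E_j(L)=\bigl\{(x,y)\in S_j^2:\ d(x,y)\ge2^{-\theta j},\ |f_{x,y}(\ell)|\le24\cdot2^{-j}\text{ for all }\ell\in L\bigr\}.
\]

\emph{Net criterion.} Suppose that $0<\theta\le1$, that each landmark is within distance $4$ of every point of $K$, and that $E_j(L)=\varnothing$ for all $j\ge j_1$. Then \eqref{eq:stable} holds with $C=6\cdot2^{j_1}$.

To see this, let $x,y\in K$ and $h=\norm{\phi_L(x)-\phi_L(y)}_\infty$. Suppose that $h\le2^{-j}$ for some $j\ge j_1$. The nearest points $x',y'\in S_j$ have representations within $3\cdot2^{-j}$ of each other, so $|f_{x',y'}(\ell)|\le24\cdot2^{-j}$ for all $\ell\in L$. Since $E_j(L)$ is empty, $d(x',y')<2^{-\theta j}$, and so $d(x,y)\le3\cdot2^{-\theta j}$. Take the largest admissible $j$, or let $j\to\infty$ if $h=0$, to obtain $d(x,y)\le6h^\theta$. If $h>2^{-j_1}$, the bound $d(x,y)\le1$ suffices.

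The landmarks are selected one at a time by the following lemma.
\begin{lemma}\label{lem:separate}
Let Assumptions~\ref{ass:curv} and~\ref{ass:cover} hold with $s<1$, and let $\kappa>4/(1-s)$. For every measure $\pi$ of mass at most $2$ carried by a countable subset of $K\times K$, there is a point $\ell\in\M$ within distance $4$ of every point of $K$ such that
\[
\pi\{(x,y):d(x,y)\ge\epsilon,\ |f_{x,y}(\ell)|\le\eta\}\le C\eta\,\epsilon^{-\kappa}
\qquad(0<\epsilon\le1,\ \eta>0).
\]
The constant $C$ depends only on $C_0,s,\kappa$.
\end{lemma}

Choose $\kappa>4/(1-s)$ with $\kappa\theta<1-2s/k$. Given the list $L_r$ of the first $r\ge0$ landmarks, apply the lemma to $\pi=\sum_jj^{-2}\Unif(E_j(L_r))$, omitting empty sets. Append the resulting point to obtain $L_{r+1}$. For every $j$,
\[
|E_j(L_{r+1})|\le24Cj^22^{-(1-\kappa\theta)j}\,|E_j(L_r)|.
\]
Consequently
\[
|E_j(L_k)|\le C_0^2(24Cj^2)^k\,2^{\{2s-k(1-\kappa\theta)\}j}.
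\]
The exponent is negative. Hence $E_j(L_k)$ is empty for all $j\ge j_1$, with $j_1$ depending only on $C_0,s,k,\theta$. The net criterion completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:random}}
We need a strong form of the concavity of the Fr\'echet variance in the weights.
\begin{lemma}\label{lem:concavity}
Under the conditions of Theorem~\ref{thm:random}, let $F=\sum_jw_jd(\cdot,z_j)^2$, where $z_j\in K$ and the weights are positive with finite sum $W$. Put $x=z_1$, $y=z_2$ and
\[
\Phi(t)=\min_p\{F(p)+tf_{x,y}(p)\},\qquad -w_2<t<w_1.
\]
Then $\Phi(t)+t^2d(x,y)^2/W$ is concave.
\end{lemma}

If $\ell$ is any minimizer at parameter $t$, then $f_{x,y}(\ell)$ is a supergradient of $\Phi$ at $t$. By the lemma, supergradients at $t<t'$ differ by at least $2(t'-t)d(x,y)^2/W$. For $x\ne y$, the set of $t$ at which $\Phi$ has a supergradient in $[-\eta,\eta]$ therefore has diameter at most $\eta W/d(x,y)^2$.

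Fix distinct $x,y\in S_j$. Their level-$j$ weights $(w_x,w_y)$ in \eqref{eq:randommean} are uniform on $(0,a)^2$, where $a=1/(j^2|S_j|)$, and the total weight is at most $2$. Consider the event that the minimal value, as a function of weight moved from $x$ to $y$, has a supergradient in $[-\eta,\eta]$. This event is Borel, since it is described by the one-sided derivatives of a continuous function of the weights. It contains the event that some minimizer has $|f_{x,y}(\ell)|\le\eta$.

Condition on all other weights and use the coordinates $(w_x+w_y,w_y)$, which have Jacobian one. The first coordinate ranges over $(0,2a)$. For each of its values, the event confines the second to an interval of length $2\eta/d(x,y)^2$. Its probability is thus at most
\[
\frac{4\eta}{a\,d(x,y)^2}\le\frac{4C_0j^22^{sj}\eta}{d(x,y)^2}.
\]
Take $\eta=24\cdot2^{-j}$. By independence and a union bound, $E_j(L)$ is empty for every choice of minimizers outside an event of probability at most
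\[
C_0^22^{2sj}\bigl\{96C_0j^22^{-(1-s-2\theta)j}\bigr\}^k.
\]
This is summable in $j$, because $k(1-s-2\theta)>2s$.

Every minimizer of \eqref{eq:randommean} is within distance one of $K$, since otherwise any point of $K$ would give a smaller value. The net criterion of Section~\ref{app:two} therefore applies. The Borel--Cantelli lemma gives the almost sure assertion. Choosing $j_1$ so that the tail of the series is at most $\varepsilon$ gives the uniform constant.\qed

\subsection{Proof of Theorem~\ref{thm:exponent}}
Choose $\alpha\in(0,s)$ with $(1-\alpha)/2<\theta$. Use Section~\ref{app:assembly} with $J_i=j_0+i^2$, which gives a compact geodesic space. Fix a finite $L$. For all large $i$, \eqref{eq:twins} provides two points of $K$ at distance at least $\lambda_i\eta_i^{(1-\alpha)/2}$ whose representations differ by at most $C_1\lambda_i\eta_i$. Stability would force the sequence
\[
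\lambda_i^{1-\theta}\,\eta_i^{(1-\alpha)/2-\theta}
\]
to be bounded. It tends to infinity, because $|\log\lambda_i|$ is of order $i$ and $\log(1/\eta_i)$ is of order $i^2$.\qed

\subsection{Proof of Corollary~\ref{cor:count}}
The function $k^*$ is nondecreasing. By Theorems~\ref{thm:lower} and~\ref{thm:two}, it remains to show that $k^*(1/2)\ge2$ and $k^*(1)=\infty$.

On the circle $\R/\Z$, let $A$ and $B$ consist of the numbers with base-$4$ digits in $\{0,1\}$ and in $\{0,2\}$, respectively. Then $A+B=\R/\Z$. The set $K=A\cup B\cup(A+\frac14)\cup(B-\frac14)$ satisfies Assumption~\ref{ass:cover} with $s=1/2$. Given $\ell$, write $2\ell=a+b$ with $a\in A$ and $b\in B$. The reflection in $\ell$ exchanges $a$ with $b$, and $a+\frac14$ with $b-\frac14$. At least one of these pairs consists of distinct points, so one landmark is never injective on $K$.

For $s=1$, we combine examples for all exponents. For $n\ge2$, apply Theorem~\ref{thm:exponent} with covering exponent $1-1/n$ and $\theta=1/n$, obtaining $K^{(n)}\subseteq\M^{(n)}$. Since $N(K^{(n)},\epsilon)\le C_n/\epsilon$ for $\epsilon\le1$, we can shrink the metric until $\M^{(n)}$ has diameter at most $2^{-n}$ and $N(K^{(n)},\epsilon)\le2^{-n}/\epsilon$ whenever $\epsilon$ is smaller than the diameter of $K^{(n)}$.

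In the product of these spaces, join the sets $K^{(n)}$ at a common point as in Section~\ref{app:assembly}. Their union $K$ is compact and has $N(K,\epsilon)\le1+1/\epsilon$. Suppose that a finite $L$ is $\theta$-stable on $K$, and choose $n>1/\theta$. On $K^{(n)}$, the distance to a landmark has the form $(t^2+b^2)^{1/2}$, where $t$ is the distance to its $n$th coordinate and $b$ is constant. This expression is $1$-Lipschitz in $t$. The $n$th coordinates of $L$ are therefore $\theta$-stable, and hence $(1/n)$-stable, on $K^{(n)}$. This is a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:blockproof}
(i) A rotation in $\Gamma_0$ brings any two points of $X_0$ within distance one. Since $\T$ has diameter $2$ and $\Delta$ has diameter $\sqrt2$, the squared diameter of $\B$ is at most $3+4\sum_jc_j^2$.

Suppose that $\omega,\tilde\omega$ share $u$ and their first $n$ signs. Their coordinates agree at levels $j\le n$. If $j>n$ and $\lfloor\beta j\rfloor\le n$, their types agree, so their distance in $X_j$ is at most $2c_j\rho_j=2q^j$. At all remaining levels $\beta j>n$, and the distance is at most $2q^{\beta j}$. The squares of these bounds sum to at most $Cq^{2n}$.

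(ii) In the infimum defining the metric of $\B$, the identity gives a distance of at least $2$ from $X_0$. Every other group element gives at least $\sqrt2\sigma$ from the simplex.

(iii) Fix $\ell=[p,w]$, and write $p_{j,b}$ for the coordinates of $p$ at level $j$.

\emph{Step 1: regular types.} For $a\in A_j$ put
\[
h_j(a)=\frac1{|I_j|}\sum_{b\in I_j}\dist_\T\bigl(p_{j,b},\,b(a)+2\Z\bigr).
\]
These numbers are unchanged when $p$ is moved by an element of $\Gamma$. If $a\ne\tilde a$, then $b(a)\ne b(\tilde a)$ for half of the functions $b$. The distances from any point of $\T$ to $\{0,2\}$ and to $\{1,3\}$ sum to one. Hence $h_j(a)+h_j(\tilde a)\ge1/2$, and at most one type at level $j$ has $h_j(a)<1/4$.

Call $\omega$ \emph{regular} if $h_j(a_j(\omega))\ge1/4$ at all levels $j\ge1$. Then
\begin{equation}\label{eq:regular}
\Pr(\omega\text{ is not regular})\le\sum_{j\ge1}m^{-1}2^{-\lfloor\beta j\rfloor}\le C/m.
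\end{equation}
Choose an integer $j_0$ with $\rho_{j_0}\le1/8$. The orbit of $x_j(\omega)_b$ stays within $\rho_j$ of $b(a_j(\omega))+2\Z$. For regular $\omega$, level $j_0$ and the Cauchy--Schwarz inequality therefore give $d(\ell,y(\omega))\ge c_{j_0}/8$.

\emph{Step 2: one group element fits at most one sign.} Fix $\gamma\in\Gamma$ and put $p'=\gamma^{-1}p$. The squared diameters of the $X_j$ are summable, so the infimum defining $M$ splits over levels. Thus $\Lambda_\gamma(x(\omega))=\sum_{j\ge0}\Lambda_{\gamma,j}$, where
\[
\Lambda_{\gamma,j}=d_{X_j}(p_j',x_j(\omega))^2-\min_{\gamma'\in\Gamma_j}d_{X_j}(p_j',\gamma'x_j(\omega))^2\ge0.
\]
For $t\in\T$, $n\in\{0,1\}$ and $0<\rho\le1$, let $v=d_\T(t,n)\in[0,2]$. The distances from $t$ to the two points $n\pm\rho$ are $|v-\rho|$ and $\min\{v+\rho,4-v-\rho\}$. Their squares differ by
\[
\min\{4v\rho,\ 4(2-v)(2-\rho)\}\ge4\rho\min\{v,2-v\}=4\rho\dist_\T(t,n+2\Z).
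\]
The two points are in the same orbit. In each coordinate, the sum of their two excesses over the orbit minimum is thus at least this difference.

Fix a type $a$ with $h_j(a)\ge1/4$. Summing over coordinates shows that the values of $\Lambda_{\gamma,j}$ for $\zeta_j=1$ and $\zeta_j=-1$ add up to at least
\[
4c_j^2\rho_jh_j(a)\ge q^{(1+\beta)j}=2^{-j/\alpha}.
\]
If $2r\le2^{-j/\alpha}$, at most one of the two signs can have $\Lambda_{\gamma,j}<r$.

\emph{Step 3: a small-ball estimate.} Let $\eta<r\le2$. The inequality $\Lambda_{\gamma,0}<r$ forces $d_{X_0}(p_0',2u)^2<3$. This holds for at most two values of $u$, so it has probability at most $1/m$.

Let $n$ be the number of integers $j\ge1$ with $2r\le2^{-j/\alpha}$. Then $n\le J$, because $r>\eta$, and $2^{-n}\le2(2r)^\alpha\le4r^\alpha$. Reveal $u,\zeta_1,\dots,\zeta_n$ in order. The type $a_j$ is known before $\zeta_j$ is revealed. By Step~2, the event $\{h_j(a_j)\ge1/4,\ \Lambda_{\gamma,j}<r\}$ has conditional probability at most $1/2$ for each $j\le n$. Hence
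\begin{equation}\label{eq:smallball}
\Pr\{\omega\text{ is regular},\ \Lambda_\gamma(x(\omega))<r\}\le4r^\alpha/m.
\end{equation}

\emph{Step 4: the budget.} Put $r_\gamma=2\sigma^2w_\gamma\le2$. If $g(x(\omega))>\eta$ in \eqref{eq:formula}, then some $\gamma$ has $r_\gamma>\eta$ and $\Lambda_\gamma(x(\omega))<r_\gamma$. Moreover,
\[
\sum_{\gamma:\,r_\gamma>\eta}r_\gamma^\alpha\le2.
\]
For $\alpha=1$ this follows from $\sum_\gamma w_\gamma\le1$. For $\alpha<1$, the sum is at most $2\sigma^2\eta^{\alpha-1}=2$. By \eqref{eq:regular} and \eqref{eq:smallball}, with probability at least $1-C/m$, the point $\omega$ is regular and $0\le g(x(\omega))\le\eta$.

The same bound holds for $\omega'$, which is also uniform. The half-turn of $X_0$ maps $x(\omega)$ to $x(\omega')$, so $M(x(\omega))=M(x(\omega'))$. Formula \eqref{eq:formula} and Step~1 now give (iii).\qed

\subsection{Proof of Lemma~\ref{lem:separate}}
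\emph{Step 1: choice of the landmark.} Let $\nu=\sum_jj^{-2}\Unif(S_j)$, a measure with mass between $1$ and $2$. Define
\[
G(p)=\int d(p,z)^2\,\nu(dz)+\int\min\{d(p,x)^2,d(p,y)^2\}\,\pi(dx,dy).
\]
This function is continuous and nonnegative, and it is at most $4$ on $K$. We apply the Borwein--Preiss variational principle for complete metric spaces, with gauge $d^2$ \citep[Theorem~2.5.2]{bz}. It provides a point $\ell$ with $G(\ell)\le\inf G+1$ and a bounded sequence $(o_n)$ such that $\ell$ minimizes
\[
\widetilde G(p)=G(p)+\sum_{n\ge1}2^{-n}d(p,o_n)^2.
\]
We have $\dist(\ell,K)^2\le G(\ell)\le5$, so $\ell$ is within distance $4$ of every point of $K$.

For the remaining estimates we may assume that $\M$ is geodesic. Indeed, an ultrapower of $\M$ is complete and geodesic, contains $\M$ isometrically and satisfies \eqref{eq:sturm}. The series defining $\widetilde G$ converge uniformly on bounded sets, so $\ell$ still minimizes $\widetilde G$ in the ultrapower.

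Both $G$ and the event to be estimated are symmetric in $x,y$. Reorder the pairs so that $f_{x,y}(\ell)\ge0$ for $\pi$-almost every pair. Let $F$ be $\widetilde G$ with each minimum replaced by $d(p,x)^2$. Then $F\ge\widetilde G$, with equality at $\ell$. Thus $\ell$ minimizes the Fr\'echet functional $F$, whose total weight is at most $5$, and \eqref{eq:variance} applies.

\emph{Step 2: nearby objects have nearby tangent vectors.} Let $\rho=2^{-n}$, $z\in S_n$ and $y\in K$ with $d(y,z)\le\rho$. The weight of $z$ in $F$ is at least $w=\rho^s/(C_0n^2)\le1$. Let $y_t$ be the point at fraction $t$ of the geodesic from $\ell$ to $y$. We have $|\bar z|^2\ge|\bar y|^2-8\rho$. By \eqref{eq:algebra} and the triangle inequality,
\begin{align*}
|t\bar y-\bar z|^2&\ge t|\bar y-\bar z|^2+(1-t)^2|\bar y|^2-8\rho,\\
d(y_t,z)^2&\le\{(1-t)|\bar y|+\rho\}^2\le(1-t)^2|\bar y|^2+9\rho.
\end{align*}
On the other hand, \eqref{eq:variance} gives $w\{|t\bar y-\bar z|^2-d(y_t,z)^2\}\le80t^2$. Hence $t|\bar y-\bar z|^2\le17\rho+80t^2/w$. Taking $t=(\rho w)^{1/2}$ yields
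\begin{equation}\label{eq:holderlog}
|\bar y-\bar z|^2\le97(\rho/w)^{1/2}=97C_0^{1/2}n\rho^{(1-s)/2}\le C\rho^{2/\kappa}.
\end{equation}
The last step uses $0<2/\kappa<(1-s)/2$.

Given $\epsilon$, take the least $n\ge1$ for which $\rho\le\epsilon/4$ and the right side of \eqref{eq:holderlog} is at most $\epsilon^2/4$. Then $\rho\ge c\epsilon^\kappa$.

\emph{Step 3: exchanging the points in a group of pairs.} For $z\in S_n$ let
\[
A_z=\{(x,y):d(x,y)\ge\epsilon,\ 0\le f_{x,y}(\ell)\le\eta,\ d(y,z)\le\rho\}.
\]
Let $z_t$ be the point at fraction $t$ of the geodesic from $\ell$ to $z$. Bound $d(z_t,y)^2$ from above by \eqref{eq:hinge} and \eqref{eq:algebra}, and bound $d(z_t,x)^2$ from below by \eqref{eq:concave}. For $(x,y)\in A_z$ we have $d(z,x)\ge3\epsilon/4$, and so
\[
f_{x,y}(z_t)\le(1-t)f_{x,y}(\ell)+t\{|\bar z-\bar y|^2-d(z,x)^2\}\le\eta-t\epsilon^2/4.
\]
Suppose that $t=8\eta/\epsilon^2\le1$. Then $f_{x,y}(z_t)\le-\eta$ on $A_z$. In the minimum defining $\widetilde G(z_t)$, select $y$ for pairs in $A_z$ and $x$ for all others. Using \eqref{eq:variance} again,
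\[
\widetilde G(\ell)\le\widetilde G(z_t)\le F(z_t)+\int_{A_z}f_{x,y}(z_t)\,d\pi\le\widetilde G(\ell)+80t^2-\eta\,\pi(A_z).
\]
Thus $\pi(A_z)\le5120\,\eta\epsilon^{-4}$. If $8\eta/\epsilon^2>1$, the same bound holds because $\pi$ has mass at most $2$.

Summing over $z\in S_n$ bounds the measure in the lemma by $C\rho^{-s}\eta\epsilon^{-4}\le C\eta\epsilon^{-4-\kappa s}$. Since $4+\kappa s<\kappa$ and $\epsilon\le1$, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:concavity}}
The function $\Phi$ is finite and concave, hence continuous. Fix $t$ and a minimizer $\ell$ of $F+tf_{x,y}$. This is a Fr\'echet functional with positive weights of total mass $W$.

Let $v$ be a nonnegative multiple of a geodesic vector at $\ell$. For small $h>0$, some point of that geodesic has tangent vector $hv$, and the weights at parameter $t+h$ remain positive. Evaluate the functional at this point. Applying \eqref{eq:hinge} to every term, and then \eqref{eq:first}, gives
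\[
\Phi(t+h)\le\Phi(t)+hf_{x,y}(\ell)+h^2\bigl\{W|v|^2-2\ip v{\bar y}+2\ip v{\bar x}\bigr\}.
\]
By Section~\ref{app:cones}, $\bar x$ and $\bar y$ lie in a Hilbert subcone. At its element $v=(\bar y-\bar x)/W$, the expression in braces equals $-|\bar y-\bar x|^2/W$. This is at most $-d(x,y)^2/W$ by \eqref{eq:hinge}. The expression is continuous in $v$ and the admissible vectors are dense, so
\[
\limsup_{h\downarrow0}\frac{\Phi(t+h)-\Phi(t)-hf_{x,y}(\ell)}{h^2}\le-\frac{d(x,y)^2}{W}.
\]
Exchanging $x$ and $y$ gives the same bound with $-h$ in place of $h$. The continuous function $\Psi(t)=\Phi(t)+t^2d(x,y)^2/W$ therefore satisfies
\[
\limsup_{h\downarrow0}h^{-2}\{\Psi(t+h)+\Psi(t-h)-2\Psi(t)\}\le0\qquad\text{for every }t.
\]
This implies concavity. Otherwise, for a suitable affine function $A$ and small $\varepsilon>0$, the function $\Psi(t)-A(t)-\varepsilon t^2$ would have an interior local minimum. At that point the displayed upper limit would be at least $2\varepsilon$.\qed

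\end{document}
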